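# Joint Cache Allocation and Congestion-Aware Routing under a Network-Wide Budget: Tight Approximability for Undirected Networks with Polynomial Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cloud-hosted information-centric network, one storage budget has to be divided among the nodes, the caches have to be filled, and requests have to be routed around congested links. We determine how well these decisions can be approximated jointly, for undirected networks with equal-size items, known request rates and splittable routing. Suppose that link and storage costs are polynomials of degree at most $p$ with nonnegative coefficients. We give a centralized randomized algorithm that never exceeds the budget and whose total cost is within a factor $(O(p/\log p))^p$ of the optimum. The factor is independent of the network, the catalog and the budget. We also prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time algorithm loses a factor $(\Omega(p/\log p))^p$. Hard per-node storage limits, if present, are met up to a constant factor plus a logarithmic term.

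**Index Terms.** Caching, congestion-aware routing, approximation algorithms, hardness of approximation.

## I. Introduction

When routers run in data centers, storage can be released at one site and acquired at another. The operator is then limited by the total storage it pays for, and individual cache sizes become design variables. Mai, Ioannidis, Pesavento and Benmohamed [1] formulated this problem and gave a distributed algorithm with a $(1-1/e-\epsilon)$ guarantee on the caching gain. Their requests follow predetermined paths, and their links have a fixed cost per item. They left open how to include routing that avoids congestion.

Congestion ties the decisions together. A copy is useful only if the surrounding links can carry its traffic, and all items compete for those links. The metric structure behind facility location is also lost. In a star with $N$ unit-demand leaves and quadratic link costs, one copy at the center gives cost $N$. Moving it to an adjacent client gives cost about $N^2$.

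We study the total cost, since a constant fraction of the optimal caching gain can leave the cost arbitrarily far from optimal. The network is undirected, items have equal size, request rates are known, and requests may be split over several paths. Our contributions are as follows.

- For polynomial link and storage costs of degree at most $p$, we approximate the total cost within $(O(p/\log p))^p$ without exceeding the budget (Theorem 1). This is a constant for each fixed $p$.
- We prove a matching bound of $(\Omega(p/\log p))^p$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2). It holds even when storage is free at every node and the budget is the only constraint.
- We extend the algorithm to M/M/1 and convex piecewise linear costs, with a sublogarithmic increase in capacity, and to hard per-node limits, which it meets approximately (Corollary 1).

This settles the offline form of the question in [1] for polynomial costs and non-binding per-node limits, up to a factor $2^{O(p)}$. The algorithm is centralized and its absolute constant is very large. It establishes what is computable and is not a practical protocol.

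Section II discusses earlier work and Section III states the problem. Section IV gives a subroutine for one item, which Section V uses in the main algorithm. Section VI proves the lower bound, and Section VII concludes.

## II. Related Work

Ioannidis and Yeh obtained a $1-1/e$ guarantee on the caching gain for linear costs, first with fixed routes [2] and then with optimized routes [3]. Mahdian et al. [4] allow convex queueing costs but fix the routes. The closest model to ours is that of Zhang and Yeh [5], who optimize cache sizes, placement and routing under nonlinear costs. Their approximation guarantee is for fixed routes, while their algorithm for variable routes rests on first-order optimality conditions.

With linear costs, the total cost has constant-factor approximations for $k$-median [6] and for data placement [7], [8]. These proofs use the triangle inequality. The problem with one item and hard link capacities is simultaneous source location [9]. The algorithms of [9], [11] respect the budget by reducing to trees, and this loses a logarithmic factor in capacity even with optimal decompositions [10]. We need a loss independent of the network size, so Section IV gives a self-contained subroutine.

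Poisson moments, of order $(\Theta(p/\log p))^p$, govern randomized rounding under polynomial costs [12] and the hardness of congestion games [13]. Our final rounding estimate is of this known type. The lower bound of [13] lets each player choose among prescribed sets of resources. In our setting traffic may split and take any detour, and a copy may be placed at any node. Our reduction combines Feige's partition systems [14] with random high-girth graphs, which Andrews and Zhang [15] used for unsplittable routing.

We also borrow the round-or-cut use of the ellipsoid method [16], the drift argument for price updates [17], and the multiflow theorem of Lovász [18] and Cherkassky [19].

## III. Preliminaries and Problem Formulation

### A. Notational Conventions

For a vector $u$ and an index set $A$, let $u(A)=\sum_{a\in A}u_a$. The set of links with exactly one end in $W$ is $\delta W$. Inequalities and maxima of vectors are coordinatewise. We write $[t]_+=\max\{t,0\}$, and $\log$ has base 2.

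### B. System Model

The network is a connected undirected graph $(V,E)$, and $m=|V|+|E|$. Each item $i$ of a catalog $\mathcal C$ has a nonempty set $\mathcal S_i$ of designated servers and is requested at node $v$ at rate $d_{vi}\ge0$.

A *placement* caches item $i$ at a set $X_i\subseteq V\setminus\mathcal S_i$. A *routing* sends $d_{vi}$ units of flow from $X_i\cup\mathcal S_i$ to $v$, for every $v$ and $i$, along any simple paths. Links and nodes are both called *resources*. The load $z_e$ of a link is its total traffic. The load $z_v$ of a node is its cache size $|\{i:v\in X_i\}|$.

Resource $r$ has a convex, lower semicontinuous cost $\phi_r:\mathbb R_+\to[0,\infty]$ with $\phi_r(0)=0$. The total cost is $\Phi(z)=\sum_r\phi_r(z_r)$. It is monotone, and for $0\le a\le1$ and nonnegative vectors,

$$\Phi(az)\le a\Phi(z),\qquad \Phi\big(\max_j z^j\big)\le\sum_j\Phi(z^j)\le\Phi\Big(\sum_j z^j\Big).\tag{1}$$

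We say that the costs have *degree $p$* if each is a polynomial of degree at most $p$ with nonnegative coefficients. Then $\phi_r(at)\le a^p\phi_r(t)$ for $a\ge1$. All input data are rational.

### C. Problem Statement

*Given an integer budget $M$, choose a placement and a routing that solve*

$$\text{(MinTC)}\qquad \min\ \Phi(z)\quad\text{s.t.}\quad\sum_{i\in\mathcal C}|X_i|\le M.$$

Permanent copies are not counted in $M$. We denote the optimal value by $\mathrm{OPT}$ and assume that it is finite. Our guarantees have the form $\Phi(z/\gamma)\le\mathrm{OPT}$: the solution would cost no more than the optimum if all resources had $\gamma$ times their capacity. For costs of degree $p$, this implies $\Phi(z)\le\gamma^p\,\mathrm{OPT}$ in the original network.

**Remark 1.** It suffices to achieve $\Phi(z/\gamma)\le B$ for a given positive $B\ge\mathrm{OPT}$. A nonzero optimum lies between $2^{-L}$ and $2^L$, with $L$ polynomial in the input size. We try the powers of two in this range and keep the smallest that succeeds. By (1), this costs a factor 2 in $\gamma$. The case $\mathrm{OPT}=0$ needs one more run, with all positive cost values replaced by $\infty$.

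Until Section V-C, the algorithm works with piecewise linear costs.

## IV. A Subroutine for One Item

Consider one item with servers $Z$, demands $d$ and budget $k$. The case $k=0$ is a minimum-cost flow problem, so let $k\ge1$. A node holding a cached copy is a *site*. Put $\beta_v=\phi_v(1)$, and for link loads $u$ define

$$\Psi(u)=\sum_{e\in E}\phi_e(u_e),\qquad \|u\|=\inf\{\tau>0:\Psi(u/\tau)\le B\}.$$

The function $\|\cdot\|$ is monotone, positively homogeneous and subadditive, and we call it the norm.

The subroutine has three steps. *Growing* finds a cheap solution with too many sites. *Thinning* removes sites at some loss in norm. *Relocation* keeps those losses from accumulating.

### A. Growing

**Lemma 1.** *Let $Z$ be any set of free sources, and let $k\ge1$ and $\tau>0$ be given. Suppose that some set $O$ has $|O|\le k$ and $\beta(O)\le B$, and that a routing from $Z\cup O$ has link loads $z^*$ with $\|z^*\|\le\tau$. Then in polynomial time we can find $S$ with $|S|\le96k$ and $\beta(S)\le96B$, and a routing from $Z\cup S$ of norm at most $970\tau$.*

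*Proof.* Scale the demands so that $\tau=1$, and put $F_v=B/k+\beta_v$.

*Greedy procedure.* Start with $S=\emptyset$ and link capacities $u=u^0\ge0$, where $\Psi(u^0)\le B$. We choose $u^0$ at the end of the proof. Let $U$ be the smallest maximizer of the supermodular function

$$\theta(W)=d(W)/10-u(\delta W),\qquad W\subseteq V\setminus(Z\cup S).$$

If $U=\emptyset$, stop. By the max-flow min-cut theorem, there is then a routing with loads at most $10u$.

Otherwise $u(\delta U)<d(U)/10$. Take a maximum flow from $Z\cup S$ to the demands $d/10$ under capacities $u$. It saturates $\delta U$ inward, so it delivers amounts $a_v\le d_v/10$ with $a(U)=u(\delta U)$. Let $f$ be its restriction to the links inside $U$, as a signed vector.

A *purchase* consists of a node $s\in U$ and a signed flow $g$ inside $U$ that delivers amounts $b_v\in[0,0.9d_v]$ from $s$. Its gain is $b(U)$ and its price is

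$$F_s+\sum_e\psi_e(f_e+g_e),\qquad \psi_e(t)=[\phi_e(|t|)-\phi_e(u_e)]_+.$$

Find the purchase with the least ratio $\rho$ of price to gain, by linear-fractional programming. Add $s$ to $S$, raise $u_e$ to $|f_e+g_e|$ wherever this is larger, and repeat. If $\rho=\infty$, abort.

*Progress.* Use primes for values after a purchase. Only links inside $U$ change, so every $W$ avoiding $Z\cup S'$ satisfies

$$\theta'(W\cap U)-\theta'(W)=\theta(W\cap U)-\theta(W)\ge\theta(U)-\theta(W\cup U)\ge0.$$

Hence $U'\subseteq U\setminus\{s\}$, and there are at most $|V|$ purchases. The augmented flow shows that $u'(\delta U')\ge a(U')+b(U')$. The nonnegative quantity $h=d(U)-u(\delta U)$ therefore satisfies

$$h'\le\sum_{v\in U'}(d_v-a_v-b_v)\le h-b(U).\tag{2}$$

*A cheap purchase.* Let $D_o$ be the supply of $o\in O$ in the reference routing $z^*$. Give each reference path $P$ from $o$ the *share*

$$F_o/D_o+\sum_{e\in P}\phi_e(z^*_e)/z^*_e,$$

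omitting the first term for paths from $Z$. Let $\mu(t)$ be the amount of flow whose share exceeds $t$. Then $\int_0^\infty\mu\le F(O)+\Psi(z^*)\le3B$. We claim that at every step

$$d(U)\le4z^*(\delta U)+4\mu(\rho/4).\tag{3}$$

It suffices to show that $z^*(\delta U)+\mu(t)<d(U)/4$, with $t>0$, implies $\rho<4t$. Select the reference paths that lie inside $U$ and have share at most $t$. Scale them by $0.9$ and call the resulting signed flow $y$. Its value exceeds $0.675\,d(U)$, and $\Psi(|y|)\le t\,d(U)$ by convexity. The sites of these paths satisfy

$$\sum F_o\le t\sum D_o\le t\big(d(U)+z^*(\delta U)\big)\le1.25\,t\,d(U).$$

View $y-f$ as a flow. Its sources are the supplies of $y$ and the deliveries of $f$. Its sinks are the deliveries of $y$ and the entry points of $f$, and the latter have total size $u(\delta U)$. Decompose it into paths and cycles that agree with it in direction.

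Let $g^o$ consist of the paths from the supply at $o$ to deliveries of $y$. Each $(o,g^o)$ is a purchase, and their gains sum to at least $0.575\,d(U)$. On a link $e$ we have $g^o_e=t_o(y_e-f_e)$ with $t_o\ge0$ and $\sum_ot_o\le1$. Since $\psi_e$ is convex and $\psi_e(f_e)=0$,

$$\sum_o\psi_e(f_e+g^o_e)\le\psi_e(y_e)\le\phi_e(|y_e|).$$

The prices thus sum to at most $2.25\,t\,d(U)$. So $\rho\le2.25t/0.575<4t$, which proves (3).

*Total price.* Suppose that the procedure does not abort. For $t$ below the largest ratio encountered, let $U_t$ be the set $U$ at the first step whose ratio exceeds $t$. By (2), all purchases with ratio above $t$ together gain at most $d(U_t)$. The total price is therefore at most $J=\int d(U_t)\,dt$.

If $J\le96B$, then $|S|\le96k$, $\beta(S)\le96B$ and $\Psi(u)\le97B$. The lemma follows in this case.

If $J>96B$, let $\ell_e$ be the measure of $\{t:e\in\delta U_t\}$. Integrating (3) gives $J\le4\,\ell\cdot z^*+48B$, so $\ell\cdot z^*>J/8$. Also $\ell\cdot u^0\le J/10$. Hence

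$$\ell\cdot u^0<0.8\,\ell\cdot z^*.\tag{4}$$

If the procedure aborts, (3) gives (4) with $\ell$ the indicator of $\delta U$.

*Choice of $u^0$.* Let $c_e$ be the largest $t\le d(V)$ with $\phi_e(t)\le B$. Fix at zero the coordinates with $c_e=0$. The box

$$\mathcal K=\{u:\ 0.8z^*\le u\le0.8z^*+c/(5m)\}$$

fills at least a $(5m)^{-m}$ fraction of $[0,c]$, and $\Psi\le B$ on $\mathcal K$ by convexity. Run the ellipsoid method from $[0,c]$, trying each center as $u^0$. A center that violates $u^0\ge0$ or $\Psi(u^0)\le B$ is separated from $\mathcal K$ by that constraint. A center at which the procedure fails is separated by (4). Some center therefore succeeds within $O(m^2\log m)$ iterations. ∎

### B. Thinning

Fix an optimal solution $(O,z^*)$, so that $|O|\le k$ and $\beta(O)+\Psi(z^*)\le B$. Consider a current set $S$ of sites and a routing with link loads $x$. Let $D_s$ be the supply of site $s$. Sites with no supply are always discarded.

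Given capacities $u$, the *region* of $s$ is the smallest set $W_s$ that minimizes $u(\delta W)$ subject to $W\cap(Z\cup S)=\{s\}$. Regions are pairwise disjoint, because

$$u(\delta(W\setminus W'))+u(\delta(W'\setminus W))\le u(\delta W)+u(\delta W').$$

Call $s$ *linked* in $u$ if $u(\delta W_s)\ge D_s/8$, and *isolated* otherwise.

We use the following theorem [18], [19]. In an undirected capacitated graph with a set of terminals, there is a feasible fractional packing of paths between distinct terminals with this property: the paths ending at any terminal have total value equal to the minimum cut between it and the other terminals. Such a packing can be found by linear programming. Our terminals are the sites and the set $Z$, contracted to one node.

**Lemma 2.** *Given an integer $r\ge1$ and $\tau>0$, in polynomial time we can do one of the following:*

*(i) delete at least $r/8$ sites and find a routing of norm at most $\|x\|+32\tau$;*

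*(ii) conclude that fewer than $r$ sites are linked in any $u$ with $\|u\|\le\tau$.*

*Proof.* For each site $s$, find a flow of value $D_s/8$ from $s$ to the other terminals whose loads $y^s$ minimize $\Psi(y^s/2\tau)$. Suppose that $r$ sites are linked in some $u$ with $\|u\|\le\tau$. The path packing then gives such flows for these sites with total load at most $2u$. By (1), the $r$ smallest minima sum to at most $B$. If they do not, or if $|S|<r$, report (ii).

Otherwise let $R$ consist of the $r$ cheapest sites and put $u'=\max_{s\in R}y^s$. Then $\|u'\|\le2\tau$ by (1). In the path packing for $u'$, each $s\in R$ is an end of paths of total value at least $D_s/8$.

Color $R$ with four colors. For each site, consider the fraction of its path value that leads to a site of its own color. Under a random coloring these fractions have expected sum at most $r/4$, and conditional expectations give a coloring that does as well. At least $r/2$ sites then have fraction at most $1/2$, and at least $r/8$ of them share a color. Delete these.

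Each deleted site $s$ has paths of value at least $D_s/16$ to surviving terminals, and no such path serves two deleted sites. An extra load of at most $16u'$ thus replaces their supplies. ∎

If $u\ge x+z^*$ and $s$ is isolated, then

$$d(W_s)\ge D_s-x(\delta W_s)>z^*(\delta W_s),$$

so $W_s$ contains a member of $O$. Hence at least $|S|-k$ sites are linked in $x+z^*$.

Call $|S|-k$ the *surplus*. When it is positive, Lemma 2 with $r=|S|-k$ and $\tau=\|x\|+1$ must give outcome (i). Such a *thinning round* multiplies the surplus by at most $7/8$ and multiplies $\|x\|+1$ by at most 33.

### C. Relocation

Repeated thinning would lose a factor that grows with $k$. The next lemma avoids this, because the norm in its conclusion does not depend on $\xi$.

**Lemma 3.** *Let $|S|=k+r$ with $r\ge1$, and let $\|x\|\le\xi$. Suppose that fewer than $8r$ sites are linked in any $u$ with $\|u\|\le\xi+2$. Then in polynomial time we can find $S'$ with $|S'|\le|S|$ and $\beta(S')\le B$ such that, for some $O'\subseteq O$ with $|O'|\le29r$, there is a routing from $Z\cup S'\cup O'$ of norm at most 5.*

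*Proof.* Divide the demand into *clients*, each with one current path and one optimal path. For each $s\in S$, find a node $s'$ and a flow from $s'$ that serves $3D_s/4$ of the clients of $s$. Choose them to minimize $\beta_{s'}+\Psi(y^s)$, where $y^s$ denotes the loads of this flow. Sort the sites by this cost, and let $H$ be the longest prefix of total cost at most $B$. Output $S'=\{s':s\in H\}$.

Let $u\ge x+z^*$ have norm at most $\xi+2$. Call $s$ *good* in $u$ if it is isolated and its region contains exactly one member $o_s$ of $O$. At least $k-7r$ sites are isolated, and each of their disjoint regions meets $O$. So at least $k-14r$ sites are good, and at most $15r$ are not.

First take $u=x+z^*$. For a good site $s$, all but $D_s/8$ of its clients have both paths inside $W_s$, and these clients are served by $o_s$. Thus $o_s$ is a candidate for $s'$. The nodes $o_s$ are distinct, so by (1) these candidates cost at most $B$ in total. It follows that $|H|\ge k-14r$.

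Now put $y=\max_{s\in H}y^s$, so that $\|y\|\le1$, and take $u=x+z^*+y$. At least $k-29r$ members of $H$ are good in this $u$. Fix one of them, $s$.

Among the clients served by $y^s$, an amount of at least $5D_s/8$ has all three paths inside $W_s$. Follow their paths from $s'$, and then follow their optimal paths backward. This gives a flow of value $5D_s/8$ from $s'$ to $o_s$, inside $W_s$, with loads at most $y+z^*$.

A client of $o_s$ either has a path that crosses $\delta W_s$ or is a client of $s$. So $o_s$ supplies at most $9D_s/8$, and twice the flow above is enough to replace it by $s'$.

Make all these replacements, and let $O'$ be the rest of $O$. The regions are disjoint, so the resulting loads are at most $z^*+2(y+z^*)$. This vector has norm at most 5. ∎

### D. Algorithm Description

Put $\xi=4851\cdot33^{60}$ and start with the output of Lemma 1. While the surplus $r$ is positive, proceed as follows.

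1. Apply Lemma 2 with parameters $8r$ and $\xi+2$. In outcome (i) the surplus is gone, and we stop.
2. In outcome (ii), compute $S'$ by Lemma 3. Apply Lemma 1 with free sources $Z\cup S'$, budget $29r$ and $\tau=5$. Replace $S$ by the union of $S'\setminus Z$ and the new sites.
3. Perform 60 thinning rounds, stopping early if the surplus is no longer positive.

**Proposition 1.** *There is an absolute constant $\gamma_0$ such that, for one item with convex piecewise linear costs and budget $k$, we can find in polynomial time at most $k$ sites and a routing with $\Phi(z/\gamma_0)\le\mathrm{OPT}$.*

*Proof.* After Step 2, the surplus is at most $(1+96\cdot29)r=2785r$, the norm is at most 4850, and $\beta(S)\le97B$. Since $(8/7)^{60}>2785$, Step 3 leaves a surplus below $r$ and a norm at most $\xi$. The loop therefore ends within $|V|$ iterations.

At the end, the norm is at most $\xi+32(\xi+2)\le34\xi$ and $\beta(S)\le97B$. By (1), $\Phi(z/68\xi)\le B$. Remark 1 completes the proof. ∎

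## V. Allocation Algorithm Based on Resource Prices

We now return to the whole catalog and write $z^i$ for the loads caused by item $i$. The algorithm first computes a distribution over feasible solutions. It then recombines the items independently.

### A. Price Updates

Let $c_r$ be the largest $t\le\max\{|\mathcal C|,\sum_{v,i}d_{vi}\}$ with $\phi_r(t)\le B$. Set $\phi_r=\infty$ beyond $c_r$, which does not affect an optimal solution $z^*$. Resources with $c_r=0$ are never loaded and need no price.

Each other resource keeps a counter $Q_r$, initially zero. Put $\eta=2B/(m|\mathcal C|^2)$ and repeat the following for $T=3m^3|\mathcal C|^2$ rounds.

1. Set the prices $\pi_r=\eta Q_r/c_r$.
2. For each item and each budget $k\le|V|$, apply Proposition 1 with costs $\phi_r(t)+\pi_rt$.
3. By dynamic programming, select one of these solutions per item so that the budgets sum to at most $M$ and $\sum_i[\Phi(y^i)+\pi\cdot y^i]$ is minimal, where $y^i=z^i/\gamma_0$. Put $y=\sum_iy^i$.
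4. Let $w\ge0$ maximize $\pi\cdot w-\Phi(w)$, and update $Q_r\leftarrow[Q_r+(y_r-w_r)/c_r]_+$.

**Lemma 4.** *Choose one of the $T$ rounds uniformly at random. Its solution always respects the budget, and with $\gamma_1=4\gamma_0$,*

$$\Phi(\mathbb Ez/\gamma_1)\le B,\qquad\mathbb E\sum_i\Phi(z^i/\gamma_1)\le B.\tag{5}$$

*Proof.* Step 3 may use the budgets of the optimal solution. By Proposition 1 and (1), its minimum is at most $B+\pi\cdot z^*$. By Step 4, $\pi\cdot z^*\le B+\pi\cdot w-\Phi(w)$. Thus

$$\sum_i\Phi(y^i)+\Phi(w)+\pi\cdot(y-w)\le2B.$$

Since $|y_r-w_r|\le|\mathcal C|c_r$, a round increases $\frac\eta2\sum_rQ_r^2$ by at most $\pi\cdot(y-w)+B$. Summing over the rounds, the final counters satisfy

$$\mathbb E\Big[\sum_i\Phi(y^i)+\Phi(w)\Big]+\frac{\eta}{2T}\sum_rQ_r^2\le3B.$$

This gives the second inequality in (5). It also gives $Q_r\le|\mathcal C|\sqrt{3mT}=T/m$, so $\mathbb Ey\le\mathbb Ew+c/m$. Now $\Phi(\mathbb Ew)\le3B$ and $\Phi(c/m)\le B$. Hence $\Phi(\mathbb Ey/2)\le2B$ and $\Phi(\mathbb Ey/4)\le B$. ∎

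### B. Rounding within the Budget

Sampling the items independently would preserve the budget only in expectation, so we bias the samples. For each item, order its outcomes by the number $K_i=|X_i|$ of copies. Keep the lowest sixth of the probability mass, splitting an outcome if necessary. Draw each item independently from this conditional distribution, and use tildes for the result.

**Lemma 5.** *With probability at least $19/25$, we have $\sum_i\tilde K_i\le M$.*

*Proof.* Let $\kappa_i$ be the largest count kept for item $i$, and put $H=\sum_i\kappa_i-M$. We may assume that $H>0$.

In the original joint distribution, $\sum_i[\kappa_i-K_i]_+\ge H$ always holds. Therefore

$$\sum_i\mathbb E\min\{[\kappa_i-K_i]_+,H\}\ge H.$$

Every outcome with $K_i<\kappa_i$ is kept, and its probability is multiplied by six. So $\sum_i\min\{\kappa_i-\tilde K_i,H\}$ has mean $\nu\ge6H$. Its terms are independent and lie in $[0,H]$, so its variance is at most $H\nu$.

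By Chebyshev's inequality, this sum is below $H$ with probability at most $H\nu/(\nu-H)^2\le6/25$. When it is at least $H$, the budget is met. ∎

**Theorem 1.** *There is an absolute constant $C$ such that, for every integer $p\ge2$ and costs of degree $p$, a randomized algorithm finds in expected polynomial time a feasible solution of (MinTC) with*

$$\Phi(z/\gamma)\le\mathrm{OPT},\qquad\gamma=Cp/\log p.$$

*In particular, $\Phi(z)\le(Cp/\log p)^p\,\mathrm{OPT}$.*

*Proof.* Section V-C shows that (5) holds for the original costs, with $\gamma_1$ four times larger. Put $Y^i=\tilde z^i/(6\gamma_1)$, $Y=\sum_iY^i$ and $\mu=\mathbb EY$. Conditioning multiplies probabilities by at most six. So (1) and (5) give

$$\Phi(\mu)\le B,\qquad\mathbb E\sum_i\Phi(Y^i)\le B.$$

Fix a resource with positive mean load and omit its index. Let $A=\sum_i\min\{Y^i/\mu,1\}$. This is a sum of independent variables in $[0,1]$ with $\mathbb EA\le1$, and

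$$Y\le A\max\{\mu,\max_iY^i\}.\tag{6}$$

Expand $A^p$ and group its terms according to which indices coincide. Each partition of $\{1,\dots,p\}$ contributes at most 1 in expectation. So $\mathbb EA^p$ is at most the Bell number $\mathcal B_p$, and $\mathcal B_p\le(p/\ln(p+1))^p$ by [20].

Put $\sigma=1+\mathcal B_p^{1/p}$. One item contributes at most 1 to $A$, so Minkowski's inequality gives $\mathbb E[A^p\mid Y^i]\le\sigma^p$. By (6),

$$\phi(Y/\sigma)\le\big(1+(A/\sigma)^p\big)\Big(\phi(\mu)+\sum_i\phi(Y^i)\Big).$$

Taking expectations and summing over resources gives $\mathbb E\Phi(Y/\sigma)\le4B$. With probability at least $3/4$, we thus have $\Phi(Y/\sigma)\le16B$, and so $\Phi(Y/16\sigma)\le B$.

By Lemma 5, this bound and the budget hold together with probability above $1/2$. Resample until they do, and apply Remark 1. ∎

**Corollary 1.** *The following can also be achieved in expected polynomial time, without exceeding $M$.*

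*(i) For convex piecewise linear costs, including hard capacities, and for M/M/1 costs $t/(b_r-t)$ with service rates $b_r$, we obtain $\Phi(z/\gamma)\le\mathrm{OPT}$ with $\gamma=O(\log m/\log\log m)$.*

*(ii) Suppose that the costs have degree $p$ and that the optimum must obey limits $z_v\le\bar c_v$. We obtain the cost bound of Theorem 1 with $z_v=O(\bar c_v+\log|V|)$ at every node, and with $z_v=0$ wherever $\bar c_v=0$.*

*Proof.* (i) The Chernoff bound gives $\Pr[A\ge\sigma]\le(e/\sigma)^\sigma$. For a suitable $\sigma=O(\log m/\log\log m)$, all resources have $A\le\sigma$ with probability at least $0.9$. In that event, (6) gives $\Phi(Y/\sigma)\le\Phi(\mu)+\sum_i\Phi(Y^i)$. The right side is at most $5B$ with probability at least $3/4$. Combine this with Lemma 5.

(ii) During the price updates, set $\phi_v=\infty$ beyond $\bar c_v$. Then (5) gives $\mathbb E\tilde z_v\le6\gamma_1\bar c_v$. Each $\tilde z_v$ is a sum of independent indicators, so the stated bounds hold at all nodes with probability at least $0.9$. The cost analysis uses the original polynomials and is unchanged. ∎

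### C. Implementation Considerations

*1) Smooth costs.* Choose $t_0>0$ with $\phi_r(t_0)\le B/m$ for all polynomial and M/M/1 costs. Let $\hat\phi_r$ interpolate $\phi_r$ linearly at $0,t_0,2t_0,4t_0,\dots$, up to the largest possible load. Then

$$\phi_r\le\hat\phi_r,\qquad\hat\phi_r(t/2)\le\phi_r(t)+B/m.$$

Under the piecewise linear costs $\hat\phi_r(t/4)$, the optimum is therefore at most $B$. Running Section V-A with these costs gives (5) for the original costs, with $4\gamma_1$ in place of $\gamma_1$. Condition (5) can be checked, so the search for $B$ takes place before any sampling.

*2) Precision.* In Lemma 1, a purchase of least ratio $\rho$ also minimizes price minus $\rho$ times gain. For a fixed site this is a minimum-cost flow problem. All flows and capacities in one greedy run can thus be kept on the rational grid generated by the demands $d/10$, the breakpoints and $u^0$. At most 61 applications of Lemma 2 separate successive calls to Lemma 1, and each call inherits only a set of nodes and an integer budget. All numbers consequently have polynomial length.

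## VI. Hardness of Approximation

We show that no algorithm improves the order of $\gamma$ in Theorem 1. Fix $p$, put $q=\lfloor p/\log p\rfloor$, and fix rational numbers $\alpha,\gamma\ge1$ with

$$\alpha\gamma^p<(q/64)^p.\tag{7}$$

This forces $q>64$, so $2q\le p$ and $96q^2\le2^p$. The remaining notation is local to this section.

### A. Construction

We use the following form of label cover, which derives from [14] and is stated in [21, Prop. 3.2]. Variables take labels in $\{1,\dots,t\}$. A constraint consists of $h$ distinct variables $v_1,\dots,v_h$ and maps $\pi_1,\dots,\pi_h$ from the labels to a common finite set. All variables occur in equally many constraints. For any fixed $h\ge2$ and $\epsilon>0$, it is NP-hard to distinguish two cases.

- **Yes:** some labeling makes all $h$ projected labels equal in every constraint.
- **No:** under every labeling, at most an $\epsilon$ fraction of the constraints have two equal projected labels.

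Take $h=2q^2$ and $\epsilon=1/(4q)$, and set

$$\eta=\frac{(2h)^{-q}}{4q},\qquad\lambda=48q^p,\qquad\Lambda=\frac{4\lambda}{\eta},\qquad g=\frac{\lambda\Lambda}{2}.$$

Choose an integer $\Delta\ge\max\{t,16\}$, bounded by a polynomial in $t$, such that

$$\Big(\frac{\Delta/8-1}{2\gamma(ht+1)}\Big)^p\ge48\alpha\Lambda\Delta.\tag{8}$$

*Items.* Create $N$ items for each variable, with $N$ chosen in Lemma 6. Let $n$ be the total number of items, and set $M=n$. Each item has a *gadget* with $t$ *hubs*, one per label, and $\Delta$ nodes that request the item at unit rate. A path called a *lane* will join each hub to each of these nodes.

*Shared links.* Generate $T=\Lambda n\Delta$ links independently, each with its own two endpoints. For each link, choose a uniformly random constraint and a uniformly random map $\chi$ from projected labels to $\{1,\dots,h\}$. For every position $j$ and label $a$ with $\chi(\pi_j(a))=j$, put the link on one lane. Choose this lane independently and uniformly among the $N\Delta$ lanes that leave hub $a$ of an item of $v_j$.

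Form the bipartite *incidence graph* between items and shared links, with one edge for each occurrence of a link on a lane. Delete every shared link that lies on a cycle of length at most $4g+2$. Parallel edges count as a cycle.

*Lanes and costs.* Each lane visits its remaining shared links in any order, and new *private* links join the consecutive pieces. The first private link of a lane is its *hub link* and has weight $w_e=\Lambda$. The other links have weight 1. One server holds all items and is joined to every other node by a link of weight greater than $6\alpha\gamma T+g$. Link $e$ has cost $w_e(z_e+z_e^p)$, and storage is free.

### B. Analysis

Given a choice of one hub for each item, call the $n\Delta$ lanes at those hubs *active*.

**Lemma 6.** *For a suitable $N$ polynomial in $t$, a No instance has the following property with probability at least $0.8$. For every choice of hubs and every set $A$ of at least $n\Delta/q$ active lanes, at least $\lambda n\Delta$ of the remaining shared links each lie on $q$ or more lanes of $A$.*

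*Proof.* We first count deletions. For one random link, let $\kappa(i,i')$ be the expected number of ordered pairs of distinct incidences, the first with item $i$ and the second with item $i'$. By regularity and the uniform choice of items,

$$\sum_{i'}\kappa(i,i')\le\frac{(ht)^2}{n},\qquad\kappa(i,i')\le\frac{(ht)^2}{nN}.$$

The expected number of cycles through $j$ links is thus at most $n(\Lambda\Delta h^2t^2)^j/N$. Since $g$ is constant, a polynomial $N$ makes the expected number of deletions at most $n/10$. With probability at least $0.9$, at most $n$ links are deleted.

Now fix the hubs and $A$. Let $P_v(a)$ be the fraction of the $N\Delta$ lanes of variable $v$ and label $a$ that belong to $A$. Then $\sum_aP_v(a)\le1$, and this sum has average at least $1/q$ over the variables. Independently give each variable $v$ the label $a$ with probability $P_v(a)$, and leave it unlabeled otherwise.

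A random constraint has at least $h/q=2q$ labeled positions in expectation. It therefore has at least $q$ of them with probability at least $q/h=1/(2q)$. By soundness, with probability at least $1/(4q)$ this happens and their projected labels are also distinct.

Say that position $j$ *matches* if it has a label $a$ with $\chi(\pi_j(a))=j$. Then at least $q$ positions match with probability at least $h^{-q}/(4q)$.

Given the constraint and $\chi$, the positions match independently, with probabilities

$$s_j=\sum_{a:\chi(\pi_j(a))=j}P_{v_j}(a)\le1.$$

In the construction, the link is put on a lane of $A$ belonging to $v_j$ with probability at least $1-e^{-s_j}\ge s_j/2$, again independently over $j$. It thus lies on $q$ or more lanes of $A$ with probability at least $2^{-q}h^{-q}/(4q)=\eta$.

By the Chernoff bound, at least $\eta T/2=2\lambda n\Delta$ generated links do so, except with probability $e^{-\lambda n\Delta/2}$. There are at most $t^n2^{n\Delta}\le4^{n\Delta}$ choices of hubs and $A$. A union bound, followed by subtracting the deleted links, finishes the proof. ∎

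**Theorem 2.** *Let $p$, $\alpha$ and $\gamma$ satisfy (7). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a feasible solution of (MinTC) with $\Phi(z/\gamma)\le\alpha\,\mathrm{OPT}$ on all instances of degree $p$. In particular, none has approximation ratio below $(\lfloor p/\log p\rfloor/64)^p$.*

*Proof.* In the Yes case, cache each item at the hub given by the satisfying labeling, and use the active lanes. All projected labels of a constraint agree, so each shared link lies on at most one active lane. The hub links, the shared links and the other private links each cost at most $2T$ in total. Thus $\mathrm{OPT}\le6T$.

Now consider a No instance with the property of Lemma 6. Suppose that a feasible solution has $\Phi(z/\gamma)\le6\alpha T$. It suffices to derive a contradiction.

*Short routes.* The server links are too expensive for an item to go uncached, so every item has exactly one cached copy. The linear cost terms give

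$$\sum_ew_ez_e\le6\alpha\gamma T\le gn\Delta/4.$$

Call a route *short* if its weight is at most $g$. Short routes carry at least $3n\Delta/4$ units. Each avoids the server and has at most $g$ links, of which at most $\lambda/2$ are hub links.

A short route induces a walk of length at most $2g$ in the incidence graph, whose balls of radius $2g$ are trees. So the part of the network used by short routes from any one node consists of gadgets glued along single links in the pattern of a tree. A gadget without its hub links is a forest, and gluing forests in this way gives a forest. Every cycle in this part therefore contains a hub link.

*Misplaced copies.* Suppose that an item is not cached at one of its own hubs. If it is cached at a node that is not a hub, that node has at most $ht+1$ links apart from its server link. If it is cached at another item's hub, the tree structure forces all its short routes through the ends of one shared link. In either case, all but at most one unit of its short traffic crosses a set of at most $2(ht+1)$ links.

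If this item has at least $\Delta/8$ units of short traffic, then (8) gives $\Phi(z^i/\gamma)\ge48\alpha\Lambda\Delta$. By (1), there are at most $n/8$ such items. Misplaced items thus account for at most $n\Delta/4$ units of short traffic. At least $n\Delta/2$ units travel on short routes from a hub of their own item.

*Marking links.* Choose the occupied hub of each correctly placed item and any hub of each other item. Call an active lane *open* if it has fewer than $\lambda$ marked links. While at least $n\Delta/q$ lanes are open, mark a new shared link that lies on at least $q$ open lanes.

Each lane is counted at most $\lambda$ times, so at most $\lambda n\Delta/q$ links are marked. By Lemma 6, an unmarked choice is always available. In the end, fewer than $n\Delta/q$ lanes are open.

Consider a short route from a hub of its own item. It starts on an active lane. When it reaches a shared link $e$ of that lane, the tree structure allows it to return to its own gadget only at an end of $e$. Since the route is simple, it continues along the lane from the far end. It either crosses $e$ or takes a detour between the ends of $e$.

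Such a detour forms a cycle with $e$ and so contains a hub link. The detours share no links, so there are at most $\lambda/2$ of them. Unless its lane is open, the route therefore crosses at least $\lambda/2$ marked links.

*The cost.* One of the following must hold.

- At least $n\Delta/4$ units cross the hub links of open lanes. There are fewer than $n\Delta/q$ such links, each of weight $\Lambda\ge\lambda$.
- The marked links, at most $\lambda n\Delta/q$ in number, carry a total load of at least $\lambda n\Delta/8$.

In both cases, Jensen's inequality gives

$$6\alpha\Lambda n\Delta\ge\Phi(z/\gamma)\ge\frac{\lambda n\Delta}{q}\Big(\frac{q}{8\gamma}\Big)^p.$$

Using $(2q)^{2q}\le p^{2q}\le4^p$ and $96q^2\le2^p$, we obtain

$$\Big(\frac q{8\gamma}\Big)^p\le\frac{24\alpha q}{\eta}=96\alpha q^2(2q)^{2q}\le\alpha\,8^p.$$

This contradicts (7). ∎

## VII. Conclusions

For undirected networks with splittable routing and costs of degree $p$, the best polynomial-time ratio for joint cache sizing, placement and routing under a network-wide budget is $(\Theta(p/\log p))^p$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. One item needs only a factor $2^{O(p)}$, so the faster growth comes from items competing for links. We have not obtained a distributed algorithm or practical constants. It also remains open whether a constant ratio is possible for fixed $p$ when binding per-node limits must hold exactly.
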